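# On the Number of Networks That a Single Edge Can Help

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ networks of error-free links that have only $r$ relay nodes and one edge of capacity $\delta$ in common, with no path leading from one shared element to another. When the edge is removed, network $i$ must give up some rate $\epsilon_i$ in each dimension. For linear codes, Jalali, Effros, and Ho showed that $\epsilon_i\le\delta$. We ask how large $\sum_i\epsilon_i$ can be. For rates achievable by linear codes and $r\in\{1,2,3\}$, the sum is at most $r\delta$ for every $m$, and this value is attained. With four relays there is no bound independent of $m$. We construct arbitrarily many networks, with seven sources each, that all have $\epsilon_i\ge\delta/105$, even if nonlinear codes are allowed after the removal. In particular, an edge that bypasses four relays can add $k\delta/105$ to the sum capacity of a network with $k$ sources.

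## I. Problem Statement

Consider several networks, each with its own sources, sinks, and links. They share $r$ relay nodes, which may code across the traffic of all of them, and one edge $e$ of capacity $\delta$. Any one of the networks might gain rate $\delta$ by using $e$. How many of them can gain at the same time?

The question arises from two results of Jalali, Effros, and Ho [1]. They bound the effect of removing $e$ by $\delta$ per source when the code is linear, and also for multiple unicast when $e$ bypasses a single relay that carries all other traffic. Such bounds allow the same edge to be counted once for every network. This can happen when each network brings its own relay: $e$ carries the sum of all messages, and the relays tell each sink what to subtract. With a fixed number of relays, it is natural to expect a fixed limit.

For linear codes, we show that this expectation is correct exactly when $r\le3$. The edge can then be counted $r$ times and no more (Theorem 2). Four relays allow it to help arbitrarily many networks, each by a constant fraction of $\delta$ (Theorem 3). Cut-set bounds do not detect this threshold. If they are tight for each of the networks, the limit is $\binom r{\lfloor r/2\rfloor}$ for every $r$ and for arbitrary codes (Theorem 1).

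## II. Notation

We write $[h]=\{1,\dots,h\}$. For a sequence $X=(X_1,\dots,X_h)$, let $X^t=(X_1,\dots,X_t)$ and $X_T=(X_t)_{t\in T}$. The sequence $X^0$ is empty. The all-ones vector is $\mathbf 1$, and $(\cdot)^+$ is the coordinatewise positive part. All vector spaces have finite dimension.

## III. System Model

We use the coding model of [1]. A network is a directed acyclic graph of error-free links. Each source is located at one node and may be demanded by several nodes. Messages are independent and uniform. In a code of block length $n$, a link of capacity $C$ carries at most $nC$ bits, computed from the inputs of its tail. The capacity region $\mathcal R(\mathcal N)$ is the closure of the set of rate vectors achievable with vanishing error probability. For a fixed finite field, $\mathcal R_{\rm lin}(\mathcal N)$ is the closure of the set of rate vectors of zero-error linear codes.

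A *network with $m$ components and $r$ relays* has the following structure.

1. The shared nodes are the relays $a_1,\dots,a_r$, where $r\ge1$, and the endpoints of an edge $e=(b,b')$ of capacity $\delta$. They hold no sources and make no demands. No other edge leaves $b$ or enters $b'$.
2. Every other node belongs to exactly one component. Every edge other than $e$ joins two nodes of one component, or a component node and a shared node.
3. No path of positive length leads from $\{a_1,\dots,a_r,b'\}$ to $\{a_1,\dots,a_r,b\}$.

By the third condition, the signals that a component sends to the shared nodes depend only on its own messages. The relay network of [1], with its bypass link subdivided, is an instance with $m=r=1$.

Deleting $b$ and $b'$, and hence $e$, from $\mathcal N$ gives $\mathcal N'$. Let $\mathcal N_i'$ be the part of $\mathcal N'$ formed by component $i$ and the relays. Then
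$$\mathcal R(\mathcal N')=\prod_i\mathcal R(\mathcal N_i').$$
Indeed, the relays can run separate codes side by side. Conversely, a code for $\mathcal N'$ gives one for $\mathcal N_i'$ when the other components' messages are fixed to their best values.

For $\mathbf R=(\mathbf R_1,\dots,\mathbf R_m)\in\mathcal R(\mathcal N)$, define the *loss* of component $i$ as
$$\epsilon_i=\min\{\epsilon\ge0:(\mathbf R_i-\epsilon\mathbf 1)^+\in\mathcal R(\mathcal N_i')\}.$$

## IV. Prior Work

The edge removal problem was introduced in [2], where the bound of $\delta$ per source was proved for networks with a super source. Beyond the cases in [1], this bound is known for abelian group codes and for edges that carry coordinate-wise linear functions [3]. Bounds proportional to $\delta$ are known for some outer bounds on capacity [4] and for undirected networks [5]. These results limit the loss of each source separately. The standard example in which many sources lose together is index coding with complete side information [6]. In the present model, that example uses one relay per source.

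The proof of Theorem 1 applies the successive decoding argument behind the generalized network sharing bound [7]. The threshold between Theorems 2 and 3 reflects a classical fact. Systems of three subspaces have finitely many indecomposable types [8], whereas systems of four have infinitely many [9]. Sun [10] has related the four subspace problem to the capacity of distributed linear computation.

Whether three relays can implement a given linear map is the solvability question for the matrix equation $BXE+CYF+DZG=A$, studied in [11]. Theorem 2 needs a further property of this equation, namely a direct-sum inequality for the rank of a correction that makes it solvable. The count in Lemma 2 is of the kind used in triangular minimal rank completion [12].

The choice of scales in Theorem 3 is modelled on elements with incomparable height sequences in abelian $p$-groups [13]. Corollary 1 adapts the multiple-unicast gadget of Dougherty and Zeger [14].

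## V. Results

We begin with two settings in which the total loss is bounded independently of $m$. The construction with four relays follows in Section V-C.

### A. Components with Tight Cut-Set Bounds

A cut of $\mathcal N_i'$ is a set $U$ of its nodes. It *separates* a source that is located in $U$ and demanded outside $U$. The cut-set bound says that the total rate of the separated sources is at most the capacity of the edges leaving $U$. These bounds describe the capacity region for several demand types, including unicast and multicast [15].

**Theorem 1.** *Suppose that the cut-set bounds describe $\mathcal R(\mathcal N_i')$ for every $i$. Then, for every $\mathbf R\in\mathcal R(\mathcal N)$,*
$$\sum_i\epsilon_i\le\binom r{\lfloor r/2\rfloor}\delta .$$
*For every $r$, equality is attained by a linear code on a network with one unicast in each component.*

*Proof.* For each $i$, choose a cut $U_i$ that maximizes the excess $\xi_i$ of separated rate over cut capacity. The empty cut shows that $\xi_i\ge0$. The vector $(\mathbf R_i-\xi_i\mathbf 1)^+$ satisfies every cut-set bound, so $\epsilon_i\le\xi_i$.

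Let $J_i$ be the set of relays in $U_i$. By the theorems of Sperner and Dilworth, the sets of relays can be partitioned into $\binom r{\lfloor r/2\rfloor}$ chains. It therefore suffices to show that $\xi_1+\dots+\xi_g\le\delta$ whenever $J_1\supseteq\dots\supseteq J_g$.

Given a code for $\mathcal N$, consider an observer who knows the signal on $e$, the signals leaving these $g$ cuts, and every message not separated by them. Suppose that it has recovered the messages of components $1,\dots,i-1$, and take a relay outside $J_i$. The observer knows this relay's inputs from every component other than $i,\dots,g$. For $i\le l\le g$, the relay lies outside $U_l$. Its inputs from component $l$ are thus determined by the signals leaving $U_l$ and the messages located outside $U_l$.

The observer can therefore simulate all nodes of $\mathcal N_i'$ outside $U_i$ and recover the messages separated by $U_i$. By induction it recovers all separated messages, with vanishing error probability. Fano's inequality gives $\xi_1+\dots+\xi_g\le\delta$.

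For equality, take one component for each set $J$ of $\lfloor r/2\rfloor$ relays. Its source has edges to $b$ and to the relays in $J$. Its sink has edges from $b'$ and from the relays outside $J$. All capacities and rates equal $\delta$, and $e$ carries the sum of all messages.

For $J'\ne J$, some relay in $J'\setminus J$ knows message $J'$. The relays outside $J$ can therefore send partial sums that cancel all unwanted messages at sink $J$. Without $e$, no source has a path to its own sink, so every loss equals $\delta$. ∎

### B. Linear Network Coding

We now allow arbitrary components and demands, and require the original code to be linear.

A *system* is a vector space $V$ with subspaces $K_1,\dots,K_r$. A subspace $V'$ of $V$ is a system with the subspaces $K_j\cap V'$. Given a space $Z$ with subspaces $L_1,\dots,L_r$, call a linear map $V\to Z$ *relayable* if it is a sum $\Phi_1+\dots+\Phi_r$ of linear maps with
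$$\Phi_j(K_j)=0,\qquad \Phi_j(V)\subseteq L_j .$$
In the application, $K_j$ consists of the messages that relay $j$ cannot see, and $L_j$ of the effects that it can produce at the sinks. Appendix A proves the following.

**Lemma 1.** *Let $r\le3$. For $i\in[m]$, let $V_i$ and $Z_i$ be as above, and let $\mu_i:V_i\to W$ and $\lambda_i:W\to Z_i$ be linear. Suppose that $\lambda_i\mu_l$ is relayable whenever $l\ne i$. Then there are subspaces $V_i'\subseteq V_i$ such that $\lambda_i\mu_i$ is relayable on $V_i'$ and*
$$\sum_i\operatorname{codim}V_i'\le r\dim W .$$

**Theorem 2.** *If $r\in\{1,2,3\}$ and $\mathbf R\in\mathcal R_{\rm lin}(\mathcal N)$, then $\sum_i\epsilon_i\le r\delta$. The same holds if the losses are defined using only linear codes on $\mathcal N'$. The factor $r$ is best possible.*

*Proof.* Fix a linear code. Let $V_i$ be the space of message tuples of component $i$, and let $Z_i$ be the space of tuples of its decoder outputs. Let $K_{ij}\subseteq V_i$ be the kernel of the map that gives the input of relay $j$ from component $i$. Let $L_{ij}\subseteq Z_i$ be the image of the transfer map from the outgoing edges of relay $j$ to the decoder outputs.

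The signal on $e$ has the form $\sum_l\mu_lv_l$ and lies in a space $W$. Let $\lambda_i$ be the transfer map from $e$ to $Z_i$. Let $\Psi_i:V_i\to Z_i$ be the required output map minus the transfer along paths that avoid the shared nodes.

Set all messages outside component $l$ to zero. The contribution of relay $j$ to $Z_i$ then vanishes on $K_{lj}$ and lies in $L_{ij}$. Correct decoding implies that $\lambda_i\mu_l$ is relayable for $l\ne i$, and that $\Psi_i-\lambda_i\mu_i$ is relayable. On the subspace $V_i'$ given by Lemma 1, the map $\Psi_i$ is therefore relayable, say $\Psi_i=\sum_j\Phi_j$.

Since $\Phi_j$ vanishes on $K_{ij}\cap V_i'$, relay $j$ can compute it. Since its values lie in $L_{ij}$, that relay can produce it at the decoders by a linear choice of outputs. Keeping all other operations, we obtain a code on $\mathcal N_i'$ that is correct on $V_i'$.

As in [1], each source now restricts its messages to the intersection of its own coordinate subspace with $V_i'$. This requires no coordination and costs each source at most $\operatorname{codim}V_i'$ dimensions. Since $\log_2|W|\le n\delta$, normalizing and passing to limits proves the bound.

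The example in Theorem 1 shows sharpness, because $\binom r{\lfloor r/2\rfloor}=r$ for $r\le3$. ∎

### C. Main Result

**Theorem 3.** *For every $m\ge1$ and $\delta>0$, there is a network $\mathcal N$ with $m$ components, four relays, and seven sources per component, in which every source-to-sink path meets a relay or $e$. It has a rate vector $\mathbf R$, achievable by binary linear codes, with the following property. Every $\mathbf R'\in\mathcal R(\mathcal N')$ satisfies $\mathbf R'\le\mathbf R$ and*
$$\|\mathbf R_i-\mathbf R_i'\|_1\ge\delta/15\qquad\text{for all }i\in[m].$$
*Hence $\epsilon_i\ge\delta/105$ for every $i$. With $k=7m$ sources in all, removing $e$ lowers the sum capacity by at least $k\delta/105$.*

By [1], the decrease in linear sum capacity never exceeds $k\delta$. Four relays thus suffice to attain the largest possible order for linear codes.

In the construction, $e$ carries the sum of one message from each component. The relays can deliver the message of component $l$ to a designated sink of component $i$ whenever $l\ne i$. They use one method for $l<i$ and another for $l>i$. The converse shows that every method has a cost when $l=i$.

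*Proof.* We measure rates in units of $\delta$. A *gate* of width $\rho$ is a pair of nodes joined by an edge of capacity $\rho$. We use the same letter for a gate and its signal. One node or gate *hears* another if an edge runs from the latter to the former with capacity at least the total rate of all sources. Such edges enter a gate at its first node and leave from its second.

**The network.** For component $i$, set
$$p=p_i=16^{i-1},\qquad q=q_i=16^i,\qquad h=h_i=p+q-1 .$$
Its sources are $s$, of rate $1$; $x$, of rate $h-1$; and $y,w,z,f,g$, each of rate $h$. These nominal rates form $\mathbf R_i$. Each source is heard only through a gate whose width is its nominal rate, which forces $\mathbf R'\le\mathbf R$.

The component has the following gates, where $t\in[h]$ and gates with index $0$ are absent.

| Gate | Width | Hears |
|---|---|---|
| $X_t$ | $1$ | $s$ if $t=q$, and $x$ otherwise |
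| $Y_t$ | $1$ | $y$ |
| $A_t$ | $1$ | $X_t,Y_t$ |
| $B_t$ | $1$ | $X_t,Y_{t-1}$ |
| $F$ | $h$ | $f,w,z$ |
| $G$ | $h$ | $g,w,z$ |
| $C_t$ | $1$ | $a_3$ |
| $D_t$ | $1$ | $a_4$ |
| $\hat F_t$ | $1$ | $a_1,C_{t-1},D_t$ |
| $\hat G_t$ | $1$ | $a_2,C_t,D_t$, and also $a_1$ if $t=p$ |

From every component, the relays $a_1,a_2,a_3,a_4$ hear $(X,F)$, $(Y,G)$, $(A,w)$, $(B,z)$, respectively, and $b$ hears $s$. Each component has eleven sinks.

| Sink | Hears | Demands |
|---|---|---|
| 1 | $a_2,a_3$ | $x,s$ |
| 2 | $a_2,a_4$ | $x,s$ |
| 3 | $a_1,a_3$ | $y$ |
| 4 | $a_1,a_4$, and a width-$1$ gate that hears $a_2$ | $y$ |
| 5 | $\hat F$ | $f$ |
| 6 | $\hat G$ | $g$ |
| 7 | $\hat F,a_1,a_3$ | $z$ |
| 8 | $\hat F,a_1,a_4$, and a width-$1$ gate that hears $a_3$ | $w$ |
| 9 | $\hat G,a_2,a_3$ | $z$ |
| 10 | $\hat G,a_2,a_4$ | $w$ |
| 11 | $a_2,C_p,D_p,\hat G_p,b'$ | $s$ |

**A code that uses $e$.** A symbol consists of $\lfloor n\delta\rfloor$ bits, and addition is modulo two. Symbols with nonpositive index are zero. Let $X$ be $x$ with $s$ inserted at position $q$, and let $Y=y$. Set
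$$A_t=X_t+Y_t,\qquad B_t=X_t+Y_{t-1},$$
$$F_t=f_t+w_{t-1}+z_t,\qquad G_t=g_t+w_t+z_t .$$
The edge $e$ carries $\sum_ls^{(l)}$, where a superscript $(l)$ refers to component $l$.

Fix a component $i$. For each $l\ne i$, put $\tau=q_l-p_i$ and define sequences $c,d$ of length $h_i$ as follows. All unlisted entries are zero.

- If $l<i$, let $c_t=A^{(l)}_{t+\tau}$ for $t<p_i$, and $d_t=B^{(l)}_{t+\tau}$ for $t\le p_i$. Here $\tau\le0$, so the formula agrees with $c_0=0$.
- If $l>i$, let $c_t=A^{(l)}_{t+\tau}$ for $t\ge p_i$, and $d_t=B^{(l)}_{t+\tau}$ for $t>p_i$. These symbols exist, because $q_i\le p_l$ gives $h_i+\tau\le h_l$.

We have $A_{t-1}+B_t=X_{t-1}+X_t$ and $A_t+B_t=Y_t+Y_{t-1}$. In both cases, therefore, $c_{t-1}+d_t$ is a function of $X^{(l)}$ for every $t$, and $c_t+d_t$ is a function of $Y^{(l)}$ for $t\ne p_i$. At $t=p_i$, the latter sum is $B^{(l)}_{q_l}$ or $A^{(l)}_{q_l}$. It thus equals $s^{(l)}$ plus a function of $Y^{(l)}$.

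Add these sequences over all $l\ne i$, and call the sums $c,d$ again. Let $S=\sum_{l\ne i}s^{(l)}$. In component $i$, the relays act as follows.

- Relays $a_3$ and $a_4$ send $C_t=w_t+c_t$ and $D_t=z_t+d_t$.
- Relay $a_1$ sends $F_t+c_{t-1}+d_t$ to gate $\hat F_t$.
- For $t\ne p$, relay $a_2$ sends $G_t+c_t+d_t$ to gate $\hat G_t$.
- To gate $\hat G_p$, relay $a_2$ sends $G_p+c_p+d_p+S$, and $a_1$ sends $S$.

By the preceding paragraph, each relay can compute its signals. Adding the inputs of these gates gives $\hat F=f$ and $\hat G=g$.

Sinks 1–10 decode from the defining equations, with the extra gates of sinks 4 and 8 carrying $Y_h$ and $w_h$. Sink 11 receives $G_p+c_p+d_p+S$ from $a_2$. Adding $C_p+D_p+\hat G_p$ gives $S$, and the signal on $e$ then gives $s^{(i)}$. Thus $\mathbf R\in\mathcal R_{\rm lin}(\mathcal N)$.

**The converse.** Take a sequence of arbitrary codes on $\mathcal N_i'$ with vanishing error probability and rates tending to $\mathbf R_i'$. Divide all entropies by $n\delta$ and pass to a subsequence on which they converge. Below, $H$ and $I$ denote the limits. By Fano's inequality, each demanded message has zero entropy given the inputs of its sink.

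For a source $\sigma$, let $\eta_\sigma\ge0$ be its nominal rate minus $H(\sigma)$. Put $\eta=\sum_\sigma\eta_\sigma$. We must show that $\eta\ge1/15$.

Let $\Omega=(w,z,f,g)$, and write $H_\Omega$ for entropy conditioned on $\Omega$. The variables $X,Y,\Omega$ are independent and determine the inputs of all relays. Moreover, $C$ is a function of $(A,\Omega)$, and $D$ is a function of $(B,\Omega)$.

*Step 1: the relay inputs.* Sinks 1–4 give
$$H(A|Y),\ H(B|Y),\ H(A|X)\ge h-\eta,\qquad H(B|X)\ge h-1-\eta .$$
Fix $0\le u<h$, and let $\Theta$ be either $(X^u,Y)$ or $(X,Y^u)$. Then $\Theta$ determines $A^u$, and $H(A|\Theta)\ge h-u-\eta$. Since $H(A|A^u)\le h-u$,
$$0\le H_\Omega(C^t|A^u)-H_\Omega(C^t|\Theta)\le I(A;\Theta|A^u)\le\eta .$$
Comparing the two choices of $\Theta$ gives
$$\big|H_\Omega(C^t|X^u,Y)-H_\Omega(C^t|X,Y^u)\big|\le\eta. \tag{1}$$
Each of $(X^{u+1},Y)$ and $(X,Y^u)$ determines $B^{u+1}$ and leaves $B$ with entropy at least $h-u-1-\eta$. The same argument gives
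$$\big|H_\Omega(D^t|X^{u+1},Y)-H_\Omega(D^t|X,Y^u)\big|\le\eta. \tag{2}$$

*Step 2: the relay outputs.* Sink 5 gives $H(\hat F|f)\le\eta_f$ and $I(\hat F_T;f)\ge|T|-\eta_f$ for all $T\subseteq[h]$. Sink 7 gives
$$h-\eta_z=I(z;F,\hat F\,|\,f,w,X,Y)\le H(F|f,w)+\eta_f .$$
Hence $I(f;F,w)=I(f;F|w)\le\eta$. In the same way, sink 8 gives $I(f;F,z)\le1+\eta$, where the extra unit comes from its additional gate.

If $\hat F_T$ is a function of a pair $(P,Q)$, then
$$H(Q|P,f)\le H(Q)-I(Q;f|P)\le H(Q)-|T|+\eta+I(f;P).$$
We apply this twice with $T=[t]$.

- Take $P=(X,F,C^{t-1})$ and $Q=D^t$. Here $P$ is a function of $(X,Y,F,w)$, so $I(f;P)\le\eta$, and $H(Q)\le t$.
- Take $P=(X,F,D^t)$ and $Q=C^{t-1}$. Here $P$ is a function of $(X,Y,F,z)$, so $I(f;P)\le1+\eta$, and $H(Q)\le t-1$.

Since $\Omega$ determines $(F,f)$, we obtain
$$H_\Omega(D^t|C^{t-1},X)\le2\eta,\qquad H_\Omega(C^{t-1}|D^t,X)\le2\eta. \tag{3}$$
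Sinks 6, 9, and 10 give the corresponding bounds for $g$, with both $I(g;G,w)$ and $I(g;G,z)$ at most $\eta$. If $p\notin T$, then $\hat G_T$ is a function of $(Y,G,C_T,D_T)$. Therefore
$$H_\Omega(D_T|C_T,Y)\le2\eta,\qquad H_\Omega(C_T|D_T,Y)\le2\eta\qquad(p\notin T). \tag{4}$$

From now on, $H_*$ and $I_*$ denote conditioning on $(\Omega,Y)$. By (3), the quantities $H_\Omega(D^{t+1}|X,Y^u)$ and $H_\Omega(C^t|X,Y^u)$ differ by at most $2\eta$. Together with (1) and (2), this gives
$$\big|H_*(D^{t+1}|X^{u+1})-H_*(C^t|X^u)\big|\le4\eta\qquad(0\le t,u<h). \tag{5}$$

*Step 3: averaging over the positions before $q$.* Set
$$\theta=\frac{p-1}{q-1}<\frac1{16},\qquad \kappa=H_*(D_p|D^{p-1},X^{q-1}).$$
For $0\le u\le q-2$, applying (5) and then (4) gives
$$\begin{aligned}
\kappa&\le H_*(D^p|X^{u+1})-H_*(D^{p-1}|X^{u+1})\\
&\le H_*(C^{p-1}|X^u)-H_*(D^{p-1}|X^{u+1})+4\eta\\
&\le H_*(D^{p-1}|X^u)-H_*(D^{p-1}|X^{u+1})+6\eta .
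\end{aligned}$$
Summed over the $q-1$ values of $u$, the differences telescope to at most $H(D^{p-1})\le p-1$. Hence
$$\kappa\le\theta+6\eta. \tag{6}$$

*Step 4: averaging over the positions after $p$.* Sink 1 gives $H(X)=h-\eta_x-\eta_s$, so $H_*(X_q|X^{q-1})\ge1-\eta_x-\eta_s$. Sink 11 recovers $s$, and hence $X_q$, without $e$. Thus $H_*(X_q|C_p,D_p)\le H(\hat G_p|g)\le\eta_g$. It follows that
$$I_*(X_q;C^t,D^t|X^{q-1})\ge1-\eta\qquad(t\ge p). \tag{7}$$
Let $\phi(t)=H_*(C^t,D^t|X^q)$. For $p\le t<h$,
$$\begin{aligned}
\phi(t)+1-\eta&\overset{(a)}\le H_*(C^t,D^t|X^{q-1})\\
&\overset{(b)}\le H_*(C^t|X^{q-1})+2\eta+\kappa\\
&\overset{(c)}\le H_*(D^{t+1}|X^q)+6\eta+\kappa\\
&\overset{(d)}\le\phi(t+1)+\theta+12\eta .
\end{aligned}$$
Here (a) is (7), and (b) uses (4) with $T=[t]\setminus\{p\}$ and the definition of $\kappa$. Step (c) is (5), and (d) uses (6).

There are $h-p=q-1$ values of $t$. Also $\phi(h)\le H(X|X^q)\le h-q=p-1$. Summing over $t$ gives $1-13\eta\le2\theta<1/8$. Hence $\eta>7/104>1/15$, as required.

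Finally, each component has seven sources, so $7\epsilon_i\ge\delta/15$. ∎

Some sources in Theorem 3 are demanded by more than one sink. With one more relay, the effect occurs for the multiple-unicast demands considered in [1].

**Corollary 1.** *For every $k=13m$, there is a $k$-unicast network in which every source-to-sink path meets one of five relays or an edge $e$ of capacity $\delta$, and removing $e$ lowers the sum capacity by at least $k\delta/195$.*

*Proof.* Add a relay $a_5$. Suppose that a source $\sigma$ of nominal rate $\rho$ is demanded by sinks $t_0,\dots,t_j$, where $j\ge1$. Cancel these demands and add the following.

- Sources $\zeta_1,\dots,\zeta_j$ of nominal rate $\rho$, each heard by $a_5$ through a gate of width $\rho$.
- Gates $E_1,\dots,E_j$ of width $\rho$, all of which hear $a_5$. In addition, $E_1$ hears $t_0$, and $E_c$ hears $E_{c-1}$ for $c>1$.
- For each $c\in[j]$, a sink that hears $E_c$ and $t_c$ and demands $\zeta_c$.
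- A sink that hears $E_j$ and $a_5$ and demands $\sigma$.

This adds six sources per component and makes every demand a unicast. With $e$ present, the choice $E_c=\sigma+\zeta_c$ achieves all nominal rates.

Consider one component without $e$, using the entropy conventions above. Let $O_c$ be the input of $t_c$, and let $Z$ be the tuple of new messages. Then $Z$ is independent of $(\sigma,O_c)$. The message $\sigma$ is determined by $(O_0,Z)$, and also by $(E_c,Z)$ for each $c\ge1$. Hence $H(\sigma|O_0)=0$, and for $c\ge1$,
$$H(\sigma|O_c)=H(\sigma|O_c,Z)\le H(E_c|O_c,\zeta_c)\le\rho-H(\zeta_c)=\eta_{\zeta_c}.$$
Now apply independent random outer codes to the seven original sources. In the original component, they deliver each $\sigma$ to all its sinks at any rate below $\min_cI(\sigma;O_c)$. The total shortfall from the nominal rates is then, in the limit, no greater than in the enlarged component. By Theorem 3, the latter shortfall is at least $\delta/15$. Summing over the $m$ components proves the claim. ∎

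## VI. Conclusion

We have studied how many networks can benefit from one edge when they share $r$ relays. For rates achievable by linear codes, the supremum of $\sum_i\epsilon_i/\delta$ is $1$, $2$, and $3$ for one, two, and three relays, and it is infinite from four relays on. The lower bounds hold against arbitrary codes after the removal.

Theorem 2 makes no claim about rates that require nonlinear coding. Already for $m=r=1$, such a claim would contain the general edge removal problem. In Theorem 3, the sizes and rates of the components grow exponentially with $m$. We do not know whether this growth is necessary, or whether four relays can make every loss approach $\delta$.

## Appendix A: Systems of at Most Three Subspaces

We prove Lemma 1, starting with a dimension count.

**Lemma 2.** *Let $\mu_i:V_i\to W$ and $\lambda_i:W\to Z_i$ be linear, and put $M_i=\lambda_i\mu_i$. Let $0=\Gamma_{i,0}\subseteq\dots\subseteq\Gamma_{i,g}\subseteq V_i$ and $\Delta_{i,1},\dots,\Delta_{i,g}\subseteq Z_i$ be subspaces with $\lambda_i\mu_l\Gamma_{l,c}\subseteq\Delta_{i,c}$ for $l\ne i$. Define*
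$$N_{i,c}=\Gamma_{i,c}\cap M_i^{-1}(\Delta_{i,c}),\qquad n_{i,c}=\dim\Gamma_{i,c}/(\Gamma_{i,c-1}+N_{i,c}).$$
*Then $\sum_{i,c}n_{i,c}\le\dim W$.*

*Proof.* Let $Q_c=\sum_l\mu_l\Gamma_{l,c}$. The maps $\lambda_i$ induce a map
$$Q_c\longrightarrow\bigoplus_iZ_i/(M_i\Gamma_{i,c-1}+\Delta_{i,c})$$
that vanishes on $Q_{c-1}$. It sends $\mu_l\Gamma_{l,c}$ onto a subspace of dimension $n_{l,c}$ of the $l$th summand. Thus $\sum_ln_{l,c}\le\dim Q_c-\dim Q_{c-1}$. Sum over $c$. ∎

We use the following classification, which is the case $D_4$ of Gabriel's theorem [8] and holds over every field. For $r\le3$, every system is a direct sum of systems of two kinds.

- A *line of type* $J\subseteq[r]$ is one-dimensional. Its subspace $K_j$ is the whole line for $j\in J$, and zero otherwise.
- A *plane*, which occurs only for $r=3$, has a basis $x_2,x_3$ with $K_2=\langle x_2\rangle$, $K_3=\langle x_3\rangle$, and $K_1=\langle x_2+x_3\rangle$.

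A *morphism* of systems is a linear map that sends each $K_j$ into the corresponding $K_j$. Relayable maps are closed under linear combinations and under precomposition with morphisms. In particular, a map on a direct sum is relayable if it is relayable on each summand.

*Proof of Lemma 1.* Put $d=\dim W$ and $M_i=\lambda_i\mu_i$. We omit the index $i$ when working within one component. For $J\subseteq[r]$, let
$$K_J=\bigcap_{j\in J}K_j,\qquad\Lambda_J=\sum_{j\notin J}L_j,$$
where $K_\emptyset=V$. Every relayable map sends $K_J$ into $\Lambda_J$. A map on a line of type $J$ is relayable exactly when its image lies in $\Lambda_J$.

Call $J$ *cleared* if $MK_J\subseteq\Lambda_J$ in every component. This property and the hypothesis of the lemma both persist when the spaces $V_i$ are replaced by subspaces.

*Clearing a chain.* Given $J_1\supset\dots\supset J_g$, apply Lemma 2 with $\Gamma_c=K_{J_c}$ and $\Delta_c=\Lambda_{J_c}$. Both sequences increase, so the spaces $N_c$ increase too. Choose a complement $S_c\subseteq N_c$ of $\Gamma_{c-1}$ in $\Gamma_{c-1}+N_c$. Let $V'$ be the sum of all the $S_c$ and a complement of $\Gamma_g$ in $V$. Then
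$$V'\cap\Gamma_c=S_1\oplus\dots\oplus S_c\subseteq N_c,\qquad\operatorname{codim}V'=\sum_cn_c .$$
Thus any chain can be cleared at total codimension at most $d$.

For $r\le2$, the subsets of $[r]$ are covered by $r$ chains. Once these are cleared, $M$ is relayable on every line summand of the remaining space, and the lemma follows.

For $r=3$, first clear the chain $123\supset12\supset1\supset\emptyset$, and call the remaining spaces $V$ again. We finish at a further total codimension of at most $2d$.

*A count on pairs.* Consider the following subspaces of $V\times V$ and $Z\times Z$, where $\ell_j$ ranges over $L_j$:
$$\begin{aligned}
\Gamma_1&=\{(v,v'-v):v\in K_{23},\ v'\in K_{13}\},&\Delta_1&=\{(\ell_1,\ell_2-\ell_1)\},\\
\Gamma_2&=\{(v_2,v_3)\in K_2\times K_3:v_2+v_3\in K_1\},&\Delta_2&=\{(\ell_1+\ell_3,\ell_2-\ell_1)\},\\
\Gamma_3&=K_2\times K_3,&\Delta_3&=\Lambda_2\times\Lambda_3 .
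\end{aligned}$$
We have $\Gamma_1\subseteq\Gamma_2\subseteq\Gamma_3$. A relayable map, applied to both coordinates, sends $\Gamma_c$ into $\Delta_c$. Lemma 2 for $W\times W$ gives
$$\sum_i(n_{i,1}+n_{i,2}+n_{i,3})\le2d. \tag{A-1}$$

Call a morphism $\varphi$ into $V$ *null* if $M\varphi$ is relayable. Morphisms from a line of type $J$ correspond to vectors $v\in K_J$, and they are null when $Mv\in\Lambda_J$. Morphisms from a plane correspond, through the images of $x_2$ and $x_3$, to pairs in $\Gamma_2$. The relayable maps on a plane correspond exactly to the pairs in $\Delta_2$. Hence the null morphisms from a plane form $N_2$.

*Choosing generators.* Form a system $P$ and a morphism $\iota:P\to V$ as the direct sum of the following.

1. Lines of types $23$ and $13$ whose images span $K_{23}$ and $K_{13}$ modulo their null vectors. This takes $n_1$ lines.
2. Planes whose pairs span $\Gamma_2$ modulo $\Gamma_1+N_2$. This takes $n_2$ planes.
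3. For $j=2,3$, lines of type $j$ whose images span $K_j$ modulo its null vectors and the coordinates $v_j$ of pairs in $\Gamma_2$. This takes at most $n_3$ lines in all, since $\Gamma_2$ lies in the product of its two projections.

Call a morphism into $V$ *covered* if it equals $\iota\rho+\nu$, where $\rho$ is a morphism into $P$ and $\nu$ is null. Covered morphisms are closed under linear combinations and precomposition.

Every morphism from a line or a plane is covered. For the four cleared types it is null, and for types $23$ and $13$ we use item 1. A pair in $\Gamma_1$ is a sum of morphisms that factor through lines of types $23$ and $13$. Item 2 therefore covers all morphisms from a plane. A coordinate $v_j$ of a pair in $\Gamma_2$ factors through a plane, so item 3 covers types $2$ and $3$.

Decomposing $V$ into lines and planes now shows that its identity map is covered, say $\mathrm{id}_V=\iota\rho+\nu$.

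Let $P'\subseteq P$ be the sum of the subspaces $K_1$ of the $n_2$ planes. It has codimension at most $n_1+n_2+n_3$. As a system, it is a direct sum of lines of type $1$. That type has been cleared, so $M\iota$ is relayable on $P'$.

Set $V'=\rho^{-1}(P')$. Then $\operatorname{codim}V'\le n_1+n_2+n_3$, and
$$M|_{V'}=(M\iota|_{P'})\,\rho|_{V'}+M\nu|_{V'}$$
is relayable. By (A-1), the total codimension, including the first chain, is at most $3d$. ∎
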